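\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\K{\mathbb{K}}
\def\w{\mathbf{w}}
\def\Hb{\mathbf{H}}
\def\E{\mathcal{E}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\Pc{\mathcal{P}}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[A sharp criterion for generalized potential games]{A sharp local criterion for generalized potential games with simple Hessian spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we show how to decide from the loss functions alone whether a game is locally a generalized potential game. We consider dissipation potentials that do not depend on the state, and smooth games whose Hessian has distinct nonzero eigenvalues. At each point of a dense open set, such a game is locally generalized potential if and only if one linear program is feasible. This program involves the derivatives of the simultaneous gradient up to order five, whatever the number of players. The order is optimal: for any number of players from three on, no pointwise condition of order four gives a characterization. With at least six strategy variables, and under a generic rank condition, it suffices that a test of order two hold at all nearby points. The same results apply to the local existence of a convex entropy for strictly hyperbolic systems of conservation laws of arbitrary size in one space dimension.
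\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Monderer and Shapley \cite{MS96} showed that a smooth game has an exact potential precisely when its Hessian $\Hb$, the Jacobian matrix of the simultaneous gradient $\xi$, is symmetric. Much of the usefulness of potential games comes from this criterion, since it can be checked without guessing the potential. Comparable criteria for wider classes of games have been hard to find. For ordinal potential games, for instance, necessary conditions are given in \cite{Ewe20} and sufficient ones in \cite{AND24}.

\medskip
Drawing on the theory of generalized gradient flows \cite{MPR14}, Duong, Dang-Ha, Tang and Tran \cite{DDTT19} called a game \emph{generalized potential} if
\begin{equation}\label{eq:gp}
\xi=\nabla\Psi^*(\nabla\E)
\end{equation}
for a potential $\E$ and a convex dissipation potential $\Psi$ with Legendre dual $\Psi^*$. They proved that \eqref{eq:gp} amounts to the symmetry of $D^2\Psi(\xi)\Hb$ \cite[Theorem 3.4]{DDTT19}. This condition still contains the unknown function $\Psi$. For weighted potential games, the same authors stress the need for conditions that involve only the losses. Our goal is to find such a condition for \eqref{eq:gp}, and to determine how many derivatives it requires.

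As in their criterion, we take $\Psi$ independent of the state. If $\Psi$ may depend freely on the state, as in the reaction games of \cite{DDTT19}, the question is a different one: away from equilibria, every vector field with a strict Lyapunov function is then a gradient field \cite{BCF12,BM22}.

\medskip
The problem has an older counterpart. When $\xi$ is invertible, the symmetry of $D^2\Psi(\xi)\Hb$ says that $\Psi$ is a convex entropy, in the sense of Godunov \cite{God61} and Friedrichs and Lax \cite{FL71}, for the system of conservation laws with flux $\xi^{-1}$. Strictly hyperbolic systems of two equations always have local convex entropies \cite{Lax71}, and so do those with a full set of Riemann invariants \cite{CL81,Tsa91,Sev94}. In general, the entropy equations for $d\ge3$ conservation laws are overdetermined. Their form in the frame of eigenvectors goes back to \cite{CL81}, and Jenssen and Kogan \cite{JK12} analyzed it completely for $d=3$.

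For larger $d$ one can keep differentiating the equations and collecting compatibility conditions \cite{Sei10}. A dimension count bounds the number of rounds only by a multiple of $d$. We prove that the conditions for a convex entropy stop at a fixed order, and we determine that order. To our knowledge, no bound independent of $d$ was known.

\medskip
Our results concern smooth games whose Hessian has distinct nonzero eigenvalues, and they are local. They can be summarized as follows:
\begin{enumerate}
\item at each point of a dense open set, the game is locally generalized potential if and only if it passes a linear test involving five derivatives of $\xi$ at that point (Theorem \ref{thm:main});
\item for every $d\ge3$ there is an analytic $d$-player game whose simultaneous gradient agrees to order four, at every point, with that of a generalized potential game, and which is nowhere generalized potential (Theorem \ref{thm:sharp});
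\item with $d\ge6$ strategy variables and under a generic rank condition, a test of order two at all nearby points is enough, and the dissipation potential is essentially unique (Theorem \ref{thm:generic}).
\end{enumerate}
Each of these is proved in the equivalent form of a statement on convex entropies.

\textbf{Organization of the paper.} Section \ref{sec:setting} defines the tests and explains the link with entropies. The criterion of order five is proved in Section \ref{sec:five}, and the generic criterion of order two in Section \ref{sec:two}. Section \ref{sec:examples} contains three examples, one of which proves optimality. Section \ref{sec:outlook} lists open questions, and Appendix \ref{app} proves an existence lemma.

\section{Generalized potential games and convex entropies}\label{sec:setting}

We consider $n$ players with strategies $\w_i\in\R^{d_i}$ and $C^\infty$ losses $\ell_i$, defined on an open set $\Omega\subset\R^d$, where $d=\sum_i d_i$. The simultaneous gradient and the Hessian of the game are
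\[
\xi=(\nabla_{\w_1}\ell_1,\dots,\nabla_{\w_n}\ell_n),\qquad \Hb=D\xi .
\]
If all $d_i=1$, every smooth vector field is locally a simultaneous gradient.

\begin{definition}\label{def:gp}
The game is generalized potential near $\w_0$ if $\nabla\E=\nabla\Psi(\xi)$, equivalently \eqref{eq:gp}, holds near $\w_0$ for a smooth function $\E$ and a smooth $\Psi:\R^d\to\R$ with positive definite Hessian and $\Psi(0)=\min\Psi=0$.
\end{definition}

\begin{definition}\label{def:test}
Let $k\ge1$. The game passes the test of order $k$ at $\w_0$ if there is a polynomial $\Psi$ of degree at most $k+1$ such that $D^2\Psi(\xi(\w_0))$ is positive definite and
\begin{equation}\label{eq:test}
D^2\Psi(\xi(\w))\,\Hb(\w)-\Hb(\w)^T D^2\Psi(\xi(\w))=O(|\w-\w_0|^k).
\end{equation}
\end{definition}

Allowing smooth $\Psi$ gives the same notion. Condition \eqref{eq:test} is a finite linear system for the coefficients of $\Psi$, and it involves only the derivatives of $\xi$ of order at most $k$ at $\w_0$. The test can be passed only if $\Hb(\w_0)$ has real eigenvalues. If these are distinct, \eqref{eq:test} forces the form $D^2\Psi(\xi(\w_0))$ to be diagonal in the basis of eigenvectors, so positivity amounts to $d$ linear inequalities. The test is then a linear program with $O(d^{k+1})$ unknowns.

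\begin{lemma}\label{lem:contact}\
\begin{enumerate}[(i)]
\item The game is generalized potential near $\w_0$ if and only if $D^2\Psi(\xi)\Hb$ is symmetric near $\w_0$ for some smooth $\Psi$, defined near $\xi(\w_0)$, with positive definite Hessian.
\item The game passes the test of order $k$ at $\w_0$ if and only if
$\xi=\nabla\Psi^*(\nabla\E)+O(|\w-\w_0|^{k+1})$ for some $\E$ and $\Psi$ as in Definition \ref{def:gp}.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi$ be given near $s_0=\xi(\w_0)$, and let $Q$ be its quadratic Taylor polynomial there. If $\chi$ is a cutoff equal to $1$ near $0$ and $\varepsilon$ is small, then $Q+\chi((\cdot-s_0)/\varepsilon)(\Psi-Q)$ is uniformly convex on $\R^d$. Subtracting an affine function gives the normalization at $0$. So we may assume that $\Psi$ is as in Definition \ref{def:gp}.

The left side of \eqref{eq:test} is, up to sign, the matrix of $d\alpha$, where $\alpha=\nabla\Psi(\xi)\cdot d\w$. This gives (i), which is \cite[Theorem 3.4]{DDTT19}. By the homotopy formula of the Poincar\'e lemma, $d\alpha=O(|\w-\w_0|^k)$ if and only if $\alpha=d\E+O(|\w-\w_0|^{k+1})$ for some $\E$. Applying $\nabla\Psi^*=(\nabla\Psi)^{-1}$ gives (ii).
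\end{proof}

An \emph{entropy} of the system $u_t+F(u)_x=0$, $u\in\R^d$, is a smooth function $\eta$ such that $D^2\eta\,DF$ is symmetric. Locally this means that $D\eta\,DF=Dq$ for some function $q$. We call $\eta$ \emph{convex} if $D^2\eta$ is positive definite. The flux $F$ is \emph{strictly hyperbolic} if $DF$ has $d$ distinct real eigenvalues. We say that $F$ passes the test of order $k$ at $u_0$ if the antisymmetric part of $D^2\eta\,DF$ is $O(|u-u_0|^k)$ for some $\eta$ with $D^2\eta(u_0)>0$.

Suppose that $\Hb(\w_0)$ is invertible, and let $F$ be the local inverse of $\xi$. For every symmetric matrix $G$,
\[
G\Hb^{-1}-\Hb^{-T}G=-\Hb^{-T}(G\Hb-\Hb^TG)\Hb^{-1}.
\]
Together with Lemma \ref{lem:contact}, this gives the following dictionary.

\begin{lemma}\label{lem:dictionary}
Let $\Hb(\w_0)$ be invertible. The game is generalized potential near $\w_0$ if and only if $F=\xi^{-1}$ has a convex entropy near $u_0=\xi(\w_0)$. It passes the test of order $k$ at $\w_0$ if and only if $F$ passes it at $u_0$.
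\end{lemma}

Adding a multiple of $u$ to $F$ changes neither the entropies nor the tests. Hence every strictly hyperbolic flux locally gives a game with scalar strategies whose Hessian has distinct nonzero real eigenvalues.

\section{A criterion of order five}\label{sec:five}

In this section we prove the main result, stated first for games and then for fluxes.

\begin{theorem}\label{thm:main}
Suppose that $\Hb$ has $d$ distinct nonzero eigenvalues on a dense subset of $\Omega$. There is a dense open set $\Omega'\subset\Omega$ such that, for every $\w_0\in\Omega'$, the game is generalized potential near $\w_0$ if and only if it passes the test of order five at $\w_0$.
\end{theorem}

\begin{theorem}\label{thm:flux}
Let $F$ be a smooth strictly hyperbolic flux on an open set $U\subset\R^d$. There is a dense open set $U'\subset U$ such that, for every $u_0\in U'$, the flux has a convex entropy near $u_0$ if and only if it passes the test of order five at $u_0$.
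\end{theorem}

For an analytic game on a connected set, the hypothesis of Theorem \ref{thm:main} need only be checked at one point. Example 3 in Section \ref{sec:examples} shows that the restriction to a dense open set cannot be dropped.

The reason for a bound independent of $d$ is the following. The first compatibility conditions involve at most three of the $d$ diagonal entries of $D^2\eta$. We will see that a long chain of further conditions has to be concentrated on a few entries as well. It then forces these entries to vanish, which convexity forbids.

\subsection{The entropy equations in the frame of eigenvectors}

We work on a small ball. Let $\lambda_i$ be the eigenvalues of $DF$, let $r_i$ be smooth eigenvector fields, and let $l_i$ be the dual one-forms. We also regard $r_i$ as a derivation. Put
\[
(r_k\cdot\nabla)r_i=\sum_j\omega_{ki}^j\,r_j,\qquad \Gamma^j_{ki}=l_j\big(D^2F(r_k,r_i)\big).
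\]
Differentiating $DF\,r_i=\lambda_ir_i$ gives $\Gamma^j_{ki}=(\lambda_i-\lambda_j)\,\omega^j_{ki}$ for $i\ne j$. Hence, for distinct $i,j,k$,
\begin{equation}\label{eq:bracket}
l_k([r_i,r_j])=\Big(\frac1{\lambda_j-\lambda_k}-\frac1{\lambda_i-\lambda_k}\Big)\Gamma^k_{ij}.
\end{equation}
Define second order operators by
\[
L_{ij}\eta=D^2\eta(r_i,r_j)\quad(i\neq j),\qquad \beta_i\eta=D^2\eta(r_i,r_i).
\]
The antisymmetric part of $D^2\eta\,DF$, evaluated on $(r_i,r_j)$, is $\frac12(\lambda_j-\lambda_i)L_{ij}\eta$. So the entropy equations are $L_{ij}\eta=0$. For a triple $T=\{i,j,k\}$ of distinct indices, and for $m\ne i$, set
\begin{align*}
\gamma_T&=\frac{\Gamma^i_{jk}\,\beta_i}{(\lambda_i-\lambda_j)(\lambda_i-\lambda_k)}
+\frac{\Gamma^j_{ik}\,\beta_j}{(\lambda_j-\lambda_i)(\lambda_j-\lambda_k)}
+\frac{\Gamma^k_{ij}\,\beta_k}{(\lambda_k-\lambda_i)(\lambda_k-\lambda_j)},\\
\kappa_{im}&=(2\omega^i_{mi}-\omega^i_{im})\,\beta_i-\omega^m_{ii}\,\beta_m .
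\end{align*}
If $X$ is a combination of the $\beta_i$ and $b\in\R^d$, we write $X(b)$ for the result of replacing each $\beta_i$ by $b_i$. Part (i) of the next lemma is known \cite{CL81,JK12}.

\begin{lemma}\label{lem:beta}\
\begin{enumerate}[(i)]
\item For smooth functions $b_i$, the form $G=\sum_i b_i\,l_i\otimes l_i$ is locally the Hessian of an entropy if and only if $\gamma_T(b)=0$ for all $T$ and $r_mb_i=\kappa_{im}(b)$ for all $m\ne i$.
\item The test of order two holds at a point if and only if the equations $\gamma_T(b)=0$ have a common solution $b\in(0,\infty)^d$ at that point.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of $G$ has the components
\[
C_{k,ij}=\big((r_k\cdot\nabla)G\big)(r_i,r_j)=\delta_{ij}\,r_kb_i-\omega^j_{ki}b_j-\omega^i_{kj}b_i .
\]
For distinct $i,j,k$, and for $m\neq i$, this gives
\begin{equation}\label{eq:C}
C_{j,ik}-C_{k,ij}=(\lambda_k-\lambda_j)\gamma_{ijk}(b),\qquad C_{m,ii}-C_{i,mi}=r_mb_i-\kappa_{im}(b).
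\end{equation}
A symmetric form is locally a Hessian exactly when its derivative is totally symmetric. This proves (i).

For (ii), suppose $D^2\eta=G$ at the point. There we have $r_kL_{ij}\eta=D^3\eta(r_k,r_i,r_j)-C_{k,ij}$, and $C_{k,ij}$ contains no derivative of $b$ since $i\ne j$. The vanishing of these quantities prescribes each $D^3\eta(r_i,r_i,r_j)$ once. It prescribes each component with distinct indices three times, and by \eqref{eq:C} the three values agree exactly when $\gamma_{ijk}(b)=0$.
\end{proof}

\subsection{The compatibility conditions}

Consider the countable ring generated over $\mathbb Q$ by the functions $\lambda_i$, $(\lambda_i-\lambda_j)^{-1}$, $\omega^j_{ki}$ and all their derivatives along the frame. Call $u_0$ \emph{generic} if every function in this ring is either nonzero at $u_0$ or identically zero near $u_0$. The boundary of a closed set is nowhere dense, so generic points are dense by Baire's theorem.

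Fix a generic point $u_0$. The germs at $u_0$ of quotients of these functions form a field $\K$ of smooth germs, which is closed under the $r_i$. A nonzero element of $\K$ does not vanish at $u_0$. In this subsection and the next, all spans and dimensions are over $\K$.

For $k\ge-1$ and $S\subset\{1,\dots,d\}$, define spaces of differential operators by
\begin{gather*}
I_k=\spn\{r_{m_1}\cdots r_{m_p}L_{ij}:\ 0\le p\le k+1\},\qquad V_S=\spn\{\beta_i:i\in S\},\\
V=V_{\{1,\dots,d\}},\qquad N_k=V\cap I_k .
\end{gather*}
Thus $N_k$ consists of the linear conditions on $D^2\eta$ that follow from $k+1$ differentiations of the entropy equations. We have $r_mI_k\subset I_{k+1}$. Commutators of the $r_m$ have order one, and differentiating a coefficient does not raise the order. Therefore $\bigoplus_k I_k/I_{k-1}$ is a graded module over the commutative polynomial ring $\K[r_1,\dots,r_d]$.

Modulo $I_{-1}$ we have
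\[
r_kL_{ij}\equiv D^3(r_k,r_i,r_j)+\omega^j_{ki}\beta_j+\omega^i_{kj}\beta_i,\qquad
r_m\beta_i\equiv D^3(r_m,r_i,r_i)+2\omega^i_{mi}\beta_i .
\]
It follows that
\begin{align}
(\lambda_k-\lambda_j)\gamma_{ijk}&\equiv r_kL_{ij}-r_jL_{ik}\pmod{I_{-1}},\label{eq:triad}\\
r_m\beta_i&\equiv\kappa_{im}\pmod{I_0}\qquad(m\ne i).\label{eq:codazzi}
\end{align}
In particular $\gamma_T\in N_0$. Now let $i,j,k,m$ be distinct. Apply $r_m$ to \eqref{eq:triad} and sum over the cyclic permutations of $j,k,m$. Only commutators remain on the right, so
\begin{equation}\label{eq:four}
(\lambda_k-\lambda_j)\,r_m\gamma_{ijk}+(\lambda_m-\lambda_k)\,r_j\gamma_{ikm}+(\lambda_j-\lambda_m)\,r_k\gamma_{ijm}\in I_0 .
\end{equation}

Let $\G=\bigoplus_{k\ge0}\G_k$ be the graded submodule generated by the classes of the $\gamma_T$ in degree $0$. Put $\beta_i^{(s)}=r_i^s\beta_i$ for $s\ge0$. If $\zeta_i$ denotes the symbol of $r_i$, then $\beta_i^{(s)}$ has principal symbol $\zeta_i^{s+2}$. So these operators are linearly independent. Let $\F$ be their span, and put $J_k=\F\cap I_k$.

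Set $e_i=0$ if $\beta_i$ occurs in some $\gamma_T$, and $e_i=1$ otherwise. We give $\beta_i^{(s)}$ the \emph{weight} $s+e_i$. The weight of an element of $\F$ is the largest weight of its terms.

\begin{lemma}\label{lem:normal}\
\begin{enumerate}[(i)]
\item For $m\ne i$ and $s\geq 0$, we have $r_m\beta_i^{(s)}\in\spn\{\beta_i,\dots,\beta_i^{(s)},\beta_m\}+I_s$.
\item For $k\ge0$, the image of $J_k$ in $I_k/I_{k-1}$ is $\G_k$, and every element of $J_k$ has weight at most $k$. Moreover, $N_0$ is spanned by the $\gamma_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The case $s=0$ is \eqref{eq:codazzi}. For the inductive step write
\[
r_m\beta_i^{(s+1)}=r_i\big(r_m\beta_i^{(s)}\big)+\sum_k l_k([r_m,r_i])\,r_k\beta_i^{(s)} .
\]
By the inductive hypothesis and \eqref{eq:codazzi}, the only terms not of the required form are multiples of $l_k([r_m,r_i])\beta_k$ with $k\ne i,m$. If this coefficient is nonzero, then $\beta_k$ occurs in $\gamma_{imk}$ by \eqref{eq:bracket}. In that case $\beta_k\in V_{\{i,m\}}+I_0$.

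(ii) Let $X\in\F$ have weight at most $k$. By (i), $r_mX$ is congruent modulo $I_k$ to an element of $\F$ of weight at most $k+1$. We call this element the \emph{reduced derivative} of $X$ along $r_m$. Taking reduced derivatives of the $\gamma_T$, we represent each generator of $\G_k$ by an element of $J_k$ of weight at most $k$.

Conversely, let $X=\sum_{i<j}P_{ij}L_{ij}\in J_k$, where $P_{ij}$ has order at most $k+1$ and symbol $\sigma_{ij}$ in that order. The symbol of $X$ in order $k+3$ is $\sum\sigma_{ij}\zeta_i\zeta_j$. It is also a combination of pure powers, because $X\in\F$. Hence it is zero. The relations among the monomials $\zeta_i\zeta_j$ are generated by $\zeta_m(\zeta_i\zeta_j)=\zeta_j(\zeta_i\zeta_m)$ with $i,j,m$ distinct. Indeed, if two of these monomials divide a given monomial, then they share a variable, or both share one with a third such divisor. By \eqref{eq:triad}, the class of $X$ lies in $\G_k$.

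The same symbol argument gives $J_{-1}=0$. So $J_k$ is spanned by $J_{k-1}$ and the representatives above, and the remaining claims follow by induction.
\end{proof}

\subsection{Termination}

The following proposition is the heart of the paper.

\begin{proposition}\label{prop:stop}
If none of $\beta_1,\dots,\beta_d$ belongs to $I_3$, then $N_k=N_2$ for all $k\ge2$.
\end{proposition}

\begin{proof}
For a nonempty index set $S$, let $\rho(S)$ be the dimension of the image of $V_S$ in $V/N_0$. We say that a class in $I_k/I_{k-1}$ is \emph{carried by $S$} if it has a representative in $V_S$. If $S$ carries a nonzero class of degree $k$, then $V_S\cap I_k$ is strictly larger than $V_S\cap I_{k-1}$. Since $V_S\not\subset I_3$, we obtain:
\begin{equation}\label{eq:count}
\text{$S$ carries nonzero classes in at most $\rho(S)-1$ of the degrees $1,2,3$.}
\end{equation}
We only consider triples with $\gamma_T\ne0$. Let $S_T\subset T$ be the set of indices $i$ such that $\beta_i$ occurs in $\gamma_T$. Then $|S_T|\ge2$ by hypothesis, and $\rho(S_T)\le|S_T|-1\le2$.

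\smallskip
\noindent\textbf{Step 1.} \emph{The class of $r_cr_ar_b\gamma_T$ in $\G_3$ is zero whenever $a\ne b$.}

Write $S=S_T$ and $\bar S=\{m:\beta_m\in V_S+I_1\}\supset S$. For $i\in S$, the relation $r_i\gamma_T\in I_1$ and \eqref{eq:codazzi} show that $\beta_i^{(1)}\in V_S+I_1$. Using \eqref{eq:codazzi} again, we get
\begin{equation}\label{eq:stable}
r_mV_S\subset V_S+I_1\qquad\text{for } m\in\bar S .
\end{equation}

We first show that $r_m\gamma_T\in I_0$ if $m\notin\bar S$. The reduced derivative of $\gamma_T$ along $r_m$ lies in $V_{S\cup\{m\}}\cap I_1$. It cannot contain $\beta_m$, so its class is carried by $S$. If $\rho(S)=1$, this class is zero by \eqref{eq:count}. If $\rho(S)=2$, then $S=T$, $m\notin T$ and $V_T\cap I_0=\K\gamma_T$. For distinct $i,j\in T$, the operator $\gamma_{ijm}\in I_0$ does not contain $\beta_m$, because $m\notin\bar S$. It therefore lies in $V_{\{i,j\}}\cap\K\gamma_T=0$. Now \eqref{eq:four} gives $r_m\gamma_T\in I_0$.

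Since the $r_m$ commute on $\G$, we may thus assume $a,b,c\in\bar S$. Put $y=\beta_b^{(1)}$ if $b\in S$, and $y=\beta_b$ otherwise. Then $y\in V_S+I_1$ and $r_b\gamma_T\in V_S+\K y+I_0$. As $a\ne b$, Lemma \ref{lem:normal}(i) gives
\[
r_ay\in\spn\{\beta_b,y,\beta_a\}+I_1\subset V_S+I_1 .
\]
With \eqref{eq:stable}, this shows that the class of $r_ar_b\gamma_T$ in degree $2$ is carried by $S$. By \eqref{eq:stable} again, so is the class of $r_cr_ar_b\gamma_T$ in degree $3$. If the latter were nonzero, both would be. This contradicts \eqref{eq:count}, and Step 1 is proved.

For $k\ge3$, it follows that $\G_k$ is spanned by the classes of $r_m^k\gamma_T$. If $m\notin T$, then \eqref{eq:four} expresses this class through monomials $r_m^{k-1}r_j$ with $j\ne m$, so it vanishes. Hence
\begin{equation}\label{eq:pure}
\G_k=\spn\{r_m^k\gamma_T:\ m\in T\}\qquad(k\ge3).
\end{equation}

\smallskip
\noindent\textbf{Step 2.} \emph{For each $m$, at most one triple $T\ni m$ is needed in \eqref{eq:pure}.}

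Fix $m$. For $T\ni m$, let $X_T\in J_1$ be the reduced derivative of $\gamma_T$ along $r_m$. It lies in $V_{S_T\cup\{m\}}+\K\beta_m^{(1)}$, and it contains $\beta_m^{(1)}$ exactly when $m\in S_T$. Its only possible term of weight $1$ is a multiple of $y_m=\beta_m^{(1-e_m)}$.

Suppose first that no $X_T$ contains $y_m$. Then $e_m=1$. For every $T\ni m$ we therefore have $|S_T|=2$ and $X_T\in V_{S_T}$. By \eqref{eq:count}, the class of $X_T$ is zero, and no triple is needed.

Otherwise, fix $T'=T'(m)$ such that $X_{T'}$ contains $y_m$. Then $y_m\in V_{S_{T'}}+I_1$, and $m\in S_{T'}$ if $e_m=0$. Given $T\ni m$, choose $f\in\K$ so that $Z=X_T-fX_{T'}$ does not contain $y_m$, and put $W=S_T\cup S_{T'}$. Then
\[
Z\in V_W\qquad\text{and}\qquad r_mV_W\subset V_W+I_1 .
\]
Indeed, by \eqref{eq:codazzi}, the only term outside $V_W$ that differentiation along $r_m$ can produce is $y_m$. So the classes of $Z$, $r_mZ$ and $r_m^2Z$, in degrees $1,2,3$, are all carried by $W$.

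We claim that $\rho(W)\le3$. If $m\in S_T\cap S_{T'}$, the images of $V_{S_T}$ and $V_{S_{T'}}$ in $V/N_0$ have dimension at most $2$ and share the nonzero image of $\beta_m$. If not, one of the two sets has two elements, and the corresponding image has dimension $1$. This proves the claim.

By \eqref{eq:count}, one of the three classes vanishes, and hence the last one does. Thus $r_m^k\gamma_T=f\,r_m^k\gamma_{T'}$ in $\G_k$ for all $k\ge3$.

\smallskip
\noindent\textbf{Step 3.} Let $k\ge3$. For each $m$ for which $T'(m)$ is defined, let $Y_m\in J_k$ be obtained from $X_{T'(m)}$ by $k-1$ reduced derivatives along $r_m$. It has exactly one term of weight $k$, a nonzero multiple of $\beta_m^{(k-e_m)}$. By Steps 1 and 2 and Lemma \ref{lem:normal}(ii), every $X\in N_k$ can be written as
\[
X=\sum_mf_mY_m+X',\qquad f_m\in\K,\quad X'\in J_{k-1}.
\]
Here $X$ has weight at most $1$ and $X'$ has weight at most $k-1$. Comparing the terms of weight $k$ gives $f_m=0$ for all $m$. Hence $X\in N_{k-1}$.
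\end{proof}

\subsection{Construction of the dissipation potential}

\begin{proof}[Proof of Theorem \ref{thm:flux}]
A flux with a convex entropy passes every test. It therefore suffices to prove the converse at all points of a neighborhood of each generic point $u_0$. The union of these neighborhoods is the set $U'$.

If $\eta$ passes the test of order five at $u$, then the derivatives of $L_{ij}\eta$ up to order four vanish at $u$. So each fixed element of $I_3$ annihilates $\eta$ at $u$, provided $u$ is close enough to $u_0$ for its coefficients to be defined. If some $\beta_i$ lies in $I_3$, the test fails at all points near $u_0$, and there is nothing to prove.

Otherwise $N:=N_2=N_4$ by Proposition \ref{prop:stop}. If the test holds at a point $u$ near $u_0$, then $b^0=(\beta_i\eta(u))_i$ is a positive vector annihilated by $N$ at $u$. We construct an entropy $\tilde\eta$ with $\beta_i\tilde\eta(u)=b^0_i$.

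Call an index $i$ \emph{free} if $\beta_i$ occurs in no element of $N$. Let $Y$ be the set of the other indices, so that $N\subset V_Y$. For $i\in Y$, differentiate along $r_i$ an element of $N$ that contains $\beta_i$. By \eqref{eq:codazzi}, this gives
\begin{equation}\label{eq:own}
r_i\beta_i\in V_Y+I_3\qquad(i\in Y).
\end{equation}
If $i$ is free, then $\beta_i$ occurs in no $\gamma_T$. By \eqref{eq:bracket} and the Frobenius theorem, $l_i$ is a nonzero multiple of the differential of a function $x_i$. Complete these functions to coordinates $x_1,\dots,x_d$, and write $\partial_m=\partial/\partial x_m$. If $i$ is free and $m\ne i$, then $\partial_m$ has no component along $r_i$.

Choose an index set $B$ such that the $\beta_j$, $j\in B$, give a basis of $V/N$. It contains all free indices. These $\beta_j$, together with a basis of $I_4$, are independent over $\K$. They are then independent at every point near $u_0$, since a nonzero minor does not vanish at $u_0$. From now on we allow arbitrary smooth coefficients in all spans, and we still have
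\begin{equation}\label{eq:indep}
V_B\cap I_4=0 .
\end{equation}

Let $M_i=\{1,\dots,d\}$ for $i\in Y$, and $M_i=\{1,\dots,d\}\setminus\{i\}$ for free $i$. By \eqref{eq:codazzi} and \eqref{eq:own}, there are smooth functions $A_{im}^j$ with
\[
\partial_m\beta_i\equiv\sum_{j\in B}A^j_{im}\beta_j\pmod{I_3}\qquad(i\in B,\ m\in M_i).
\]
If $j$ is free and $i\ne j$, then $\beta_j$ enters a derivative of $\beta_i$ only through differentiation along $r_j$. Hence $A^j_{im}=0$ whenever $j$ is free and different from $i$ and $m$. So the system
\begin{equation}\label{eq:darboux}
\partial_mb_i=\sum_{j\in B}A^j_{im}b_j\qquad(i\in B,\ m\in M_i)
\end{equation}
satisfies hypothesis (a) of Lemma \ref{lem:darboux}. The two expressions that it gives for a mixed second derivative differ by an element of $V_B\cap I_4$, so hypothesis (b) holds by \eqref{eq:indep}.Lemma \ref{lem:darboux} now provides a smooth solution with $b_i(u)=b_i^0$ for $i\in B$. Define the remaining $b_i$ by requiring that $N$ annihilate $b$. They are combinations of the $b_j$ with $j\in B\cap Y$. We have $b(u)=b^0$, and $\gamma_T(b)=0$ for all $T$.

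Finally, let $m\ne i$. Using $N$ and \eqref{eq:darboux}, we can rewrite $r_mb_i-\kappa_{im}(b)$ as $X(b)$ with $X\in V_B$. The same substitutions, applied to the operator $r_m\beta_i-\kappa_{im}\in I_0$, show that $X\in I_3$. Hence $X=0$ by \eqref{eq:indep}. By Lemma \ref{lem:beta}(i), $\sum_i b_i\,l_i\otimes l_i$ is the Hessian of an entropy, and this entropy is convex near $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The set where the eigenvalues of $\Hb$ are distinct and nonzero is open and dense. On the open part where some eigenvalue is not real, the test fails and the game is not generalized potential. The remaining part is also open, and there we apply Lemma \ref{lem:dictionary} and Theorem \ref{thm:flux}.
\end{proof}

\begin{remark}
On $\Omega'$, nothing is lost by requiring $\Psi$ to be smooth. A $C^2$ dissipation potential with positive definite Hessian is annihilated by $I_3$ in the sense of distributions. So no $\beta_i$ lies in $I_3$, its Hessian gives a positive vector annihilated by $N$, and the proof above produces a smooth dissipation potential.
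\end{remark}

\section{A criterion of order two for generic games}\label{sec:two}

The test of order two has a simple expression in terms of the losses. Let $\mu_i=1/\lambda_i$ be the eigenvalues of $\Hb$, whose eigenvectors are the $r_i$. Differentiating $F\circ\xi=\mathrm{id}$ twice gives
$\Gamma^i_{jk}=-l_i(D^2\xi(r_j,r_k))/(\mu_i\mu_j\mu_k)$.
By Lemma \ref{lem:beta}(ii), the test asks for positive numbers $b_1,\dots,b_d$ such that
\begin{equation}\label{eq:ordertwo}
\sum_{\text{cyclic in }i,j,k} b_i\,\mu_i(\mu_j-\mu_k)\;l_i\big(D^2\xi(r_j,r_k)\big)=0\qquad\text{for all distinct }i,j,k .
\end{equation}
The weights $b_i$ may vary arbitrarily from point to point. We show that, generically, the differential equations of Lemma \ref{lem:beta}(i) then hold automatically after a rescaling.

Given a positive solution $b$ at a point, let $c_T^a$ be $b_a$ times the coefficient of $\beta_a$ in $\gamma_T$. The array $c$ belongs to the vector space
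\[
\mathcal C=\Big\{(c^a_T)_{|T|=3,\ a\in T}:\ \sum_{a\in T}c^a_T=0\text{ for every }T\Big\}.
\]
For unknowns $\theta_{am}$ with $a\ne m$, put $E(m,T)=\sum_{a\in T}c^a_T\theta_{am}$ when $m\notin T$.

\begin{definition}
The array $c$ is nondegenerate if every solution of the linear system
\begin{equation}\label{eq:syzygy}
(\lambda_k-\lambda_j)E(m,ijk)+(\lambda_m-\lambda_k)E(j,ikm)+(\lambda_j-\lambda_m)E(k,ijm)=0,
\end{equation}
where $i,j,k,m$ range over distinct indices, has $\theta_{am}$ independent of $a$.
\end{definition}

Arrays $\theta$ that are independent of $a$ always solve \eqref{eq:syzygy}. So nondegeneracy says that this system has the largest possible rank, $d(d-2)$.

\begin{theorem}\label{thm:generic}
Let $d\ge6$.
\begin{enumerate}[(i)]
\item Suppose that $\Hb(\w_0)$ has distinct nonzero real eigenvalues, that \eqref{eq:ordertwo} has a positive solution at every point near $\w_0$, and that the array $c$ at $\w_0$ is nondegenerate. Then the game is generalized potential near $\w_0$. Near $\xi(\w_0)$, the dissipation potential is unique up to a positive factor and an affine function.
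\item For any distinct $\lambda_1,\dots,\lambda_d$, the degenerate arrays form a proper algebraic subset of $\mathcal C$.
\end{enumerate}
\end{theorem}

Every array in $\mathcal C$ occurs for some generalized potential game. To see this, choose a quadratic flux with the corresponding $\Gamma^i_{jk}$ and apply Lemmas \ref{lem:beta}(ii) and \ref{lem:contact}(ii).

\begin{proof}
(i) If $(t_ab_a)_a$ is another solution of the equations $\gamma_T=0$ at $u_0=\xi(\w_0)$, then $\theta_{am}=t_a$ solves \eqref{eq:syzygy}. Hence $t$ is constant, and the $\gamma_T$ have rank $d-1$ at $u_0$. The rank cannot increase nearby, since solutions exist there. So we can choose the positive solution $b$ smoothly, and $c$ remains nondegenerate near $u_0$.

Define smooth functions $\theta_{am}$ by $r_mb_a=\kappa_{am}(b)+\theta_{am}b_a$. For $m\notin T$, let $X_{m,T}$ be the combination of the $\beta_i$ obtained from $r_m\gamma_T$ by substituting $\kappa_{am}$ for $r_m\beta_a$. Differentiating $\gamma_T(b)=0$ gives
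\[
X_{m,T}(b)+E(m,T)=0 .
\]
At a generic point, the combination of the $X_{m,T}$ that corresponds to \eqref{eq:four} lies in $N_0$. By Lemma \ref{lem:normal}(ii), it annihilates $b$. Thus \eqref{eq:syzygy} holds at generic points, and by continuity everywhere. Nondegeneracy gives $\theta_{am}=\theta_m$.

Put $\theta=\sum_m\theta_ml_m$ and $G=\sum_i b_i\,l_i\otimes l_i$. By \eqref{eq:C}, for all vectors $v,v',v''$,
\[
((v\cdot\nabla)G)(v',v'')-((v'\cdot\nabla)G)(v,v'')=\theta(v)G(v',v'')-\theta(v')G(v,v'').
\]
In other words, the forms $\alpha_a=\sum_{j}G_{aj}\,du_j$ satisfy $d\alpha_a=\theta\wedge\alpha_a$. We conclude as Lee did for conformally symplectic forms \cite{Lee43}. Applying $d$ gives $d\theta\wedge\alpha_a=0$ for all $a$. The $\alpha_a$ form a coframe in dimension at least $3$, so $d\theta=0$. Write $\theta=d\varphi$. Then the forms $e^{-\varphi}\alpha_a$ are closed, and $e^{-\varphi}G$ is the Hessian of a convex entropy.

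Any other entropy has Hessian $he^{-\varphi}G$ for some function $h$, by Lemma \ref{lem:beta}(i). Then $dh\wedge\alpha_a=0$ for all $a$, so $h$ is constant. Lemma \ref{lem:dictionary} completes the proof.

(ii) It suffices to find one nondegenerate array. We use the six-vertex triangulation of the projective plane, with vertex set $\mathbb Z_5\cup\{\infty\}$ and triangles $\{i,i+1,i+2\}$ and $\{\infty,i,i+2\}$. It is vertex-transitive, and any four vertices contain exactly two triangles. Following \cite{FF84}, color the indices $1,\dots,d$ by the six vertices, using every color. Let $\mathcal T$ be the set of triples whose colors form a triangle. Any four indices contain at most two triples of $\mathcal T$.

Consider arrays with $c_T=0$ for $T\notin\mathcal T$. For a set $Q$ of four indices, at least two of the four numbers $E(m,Q\setminus\{m\})$ vanish. By \eqref{eq:syzygy}, they all vanish. So for each $m$,
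\begin{equation}\label{eq:avoid}
\sum_{a\in T}c^a_T\theta_{am}=0\qquad\text{for all }T\in\mathcal T\text{ with }m\notin T .
\end{equation}
For fixed $m$, the requirement that \eqref{eq:avoid} have only constant solutions is Zariski open on this vector space of arrays. It is therefore enough to meet it for each $m$ separately.

We may assume that $m$ has color $\infty$. Pick an index $a_i$ of each color $i\in\mathbb Z_5$. On the triple $\{a_i,a_{i+1},a_{i+2}\}$, choose $c_T$ so that \eqref{eq:avoid} reads $\theta_{a_im}=\theta_{a_{i+1}m}$. Every other index $a\ne m$ lies in a triple $\{a,a_i,a_j\}\in\mathcal T$. There we choose $c_T$ so that \eqref{eq:avoid} reads $\theta_{am}=\theta_{a_im}$. These equations force $\theta_{am}$ to be independent of $a$.
\end{proof}

\section{Examples and optimality}\label{sec:examples}

\textbf{Example 1} ({\it Failure at order two}) Consider three players with
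\[
\ell_1=\tfrac12w_1^2+w_1w_2w_3,\qquad \ell_2=w_2^2-w_1w_2w_3,\qquad \ell_3=\tfrac32w_3^2+w_1w_2w_3 .
\]
Since $\Hb(0)=\mathrm{diag}(1,2,3)$, the test of order one holds at all points near the origin. At the origin, \eqref{eq:ordertwo} reads $b_1+4b_2+3b_3=0$. So the game is not generalized potential near $0$.

\medskip
\textbf{Example 2} ({\it Failure only at order five}) This example proves the following theorem.

\begin{theorem}\label{thm:sharp}
For every $d\ge3$ there is an analytic game with $d$ players and scalar strategies on an open box, whose Hessian has distinct nonzero real eigenvalues, which passes the test of order four at every point and is generalized potential near no point.
\end{theorem}

By Lemma \ref{lem:contact}(ii), the simultaneous gradient of this game agrees to order four at each point with that of a generalized potential game. Hence no pointwise condition on the derivatives of $\xi$ of order at most four can replace the test in Theorem \ref{thm:main}.

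\begin{proof}
It suffices to construct a flux with the corresponding properties for $d=3$. For larger $d$, add components $F_j=\lambda_ju_j$ with new constant eigenvalues. This preserves the test, and a convex entropy of the larger flux restricts on each slice to one of the original flux.

For $d=3$, the equation $Dq=D\eta\,DF$ is a linear system of three first order equations for $(\eta,q)$. It always has five independent solutions with $\eta$ affine. We build a system of this type with exactly five independent solutions, together with a family of approximate ones.

\smallskip
\noindent\textbf{Step 1.} \emph{Seven points in the plane.} Consider the following points $z=(z_1,z_2)$ and coefficients $c_z$:
\[
\begin{array}{c|c|ccccc|c}
z&(2,\frac12)&(1,1)&(-1,-1)&(3,\frac13)&(1,-1)&(-1,1)&(7,-7)\\ \hline
c_z&-128&60&-10&54&28&-3&-1
\end{array}
\]
Call the first point $z^*$, the last point $P$, and the set of the other five $K$. The first four points lie on the hyperbola $z_1z_2=1$, and the last three on the line $z_1+z_2=0$. Checking the ten monomials shows that every polynomial $f$ of degree at most three, with cubic part $f_3$, satisfies
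\begin{equation}\label{eq:quadrature}
\sum_zc_zf(z)=480f_3(1,0)+80f_3(0,1)+288f_3(-1,1).
\end{equation}

No conic contains $K\cup\{P\}$. Indeed, it would contain the line, and the three remaining points are not collinear. So these six points impose independent conditions on polynomials of degree at most two. In particular, the space $\Pc$ of polynomials of degree at most three that vanish on $K$ has dimension five. Modulo $\Pc$, each cubic is congruent to a polynomial of degree at most two. The ideal generated by $\Pc$ therefore has codimension at most five, and so it is the ideal of $K$.

The space $\Pc$ contains
\begin{align*}
g_4&=(z_1z_2-1)(z_1+z_2),\\
g_3&=z_1^3+30z_1^2z_2-24z_2^3-9z_1^2+44z_2^2-z_1-6z_2-35,
\end{align*}
since
\[
t^3g_3(t,1/t)=(t-2)^3(t^2-1)(t-3),\qquad g_3(t,-t)=-5(t^2-1)(t-7).
\]
The map $g\mapsto t^3g(t,1/t)$ on $\Pc$ has kernel $\R g_4$. By counting dimensions, its image consists of all multiples of $(t^2-1)(t-3)$ of degree at most six.

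\smallskip
\noindent\textbf{Step 2.} \emph{A family of cubics.} Let $z(t)=\big(2+t,\ (2+t)^{-1}+t^4\big)$, so that $z(0)=z^*$. By Step 1, the functions $g(z(t))$, $g\in\Pc$, realize each of the vanishing orders $0,1,2,3,4$ at $t=0$. The orders $3$ and $4$ are given by $g_3$ and $g_4$. So for small $s$ there is a unique $\Delta_s\in\Pc$, analytic in $s$, with
\begin{equation}\label{eq:osculate}
\Delta_s(z(t))=(t-s)^4+O((t-s)^5).
\end{equation}
For $0\le j\le4$, the function $(\partial_s^j\Delta_s)(z(t))$ vanishes at $t=s$ to order exactly $4-j$. Hence these five derivatives form a basis of $\Pc$. We denote derivatives in $s$ by primes. Then $\Delta_0$ is a nonzero multiple of $g_4$, and $\Delta_0'$ is a nonzero multiple of $g_3$ modulo $g_4$.

The curves $g_3=0$ and $g_4=0$ meet transversally at $P$. By the implicit function theorem, there is an analytic curve $p(s)$ with $p(0)=P$ and $\Delta_s(p(s))=\Delta_s'(p(s))=0$. Differentiating these equations gives
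\[
\nabla\Delta_s(p)\cdot p'=0,\qquad \nabla\Delta_s'(p)\cdot p'=-\Delta_s''(p).
\]

We claim that $\Delta_0''(P)\ne0$, so that $p'(0)\ne0$. Otherwise $\Delta_0''-ag_3$ vanishes on the line for some $a\in\R$, and so it equals $(z_1+z_2)Q$ with $\deg Q\le2$. The polynomial $t^2Q(t,1/t)$ has degree at most four, and it vanishes at $1,-1,3$ and doubly at $2$. It is therefore zero. This is impossible, since $\Delta_0''$ vanishes at $z^*$ to order exactly two along the hyperbola, while $g_3$ vanishes to order three.

Write $v\wedge v'=v_1v_2'-v_2v_1'$ for vectors in $\R^2$, and put $X=z-p(s)$. After multiplying $\Delta_s$ by a nonvanishing analytic function of $s$, we may assume that its linear part at $p(s)$ is $p'\wedge X$. This changes neither the vanishing order in \eqref{eq:osculate} nor the span of the derivatives. The remaining terms are quadratic or cubic in $X$. Hence
\begin{equation}\label{eq:Delta}
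\Delta_s(z)=\big(p'+M(s,z)X\big)\wedge X
\end{equation}
for a $2\times2$ matrix $M(s,z)$ that is affine in $z$ and analytic in $s$.

\smallskip
\noindent\textbf{Step 3.} \emph{A linear system.} For $Z(s,y)\in\R^2$, with $(s,y)$ near $0\in\R\times\R^2$, consider
\begin{equation}\label{eq:system}
\partial_sZ=M(s,\nabla_y)Z,\qquad (\partial_{y_2}-p_2)Z_1-(\partial_{y_1}-p_1)Z_2=0 .
\end{equation}
Given $s_0$ and $z\ne p(s_0)$, let $Z_{z,s_0}=e^{z\cdot y}v(s)$, where $v'=M(s,z)v$ and $v(s_0)=z-p(s_0)$. This function satisfies the first equation in \eqref{eq:system}. Its error in the second is $e^{z\cdot y}\delta(s)$, where $\delta=v\wedge X$ and $\delta(s_0)=0$. Write $v=aX+\delta X^\#$, where $X^\#(s)$ is analytic with $X^\#\wedge X=1$. By \eqref{eq:Delta},
\[
\delta'=Mv\wedge X+p'\wedge v=a\,\Delta_s(z)+\big(MX^\#\wedge X+p'\wedge X^\#\big)\delta .
\]
So the five functions $Z_{z,0}$, $z\in K$, are exact solutions. By \eqref{eq:osculate}, the function $Z_{z(s_0),s_0}$ solves \eqref{eq:system} up to $O(|s-s_0|^5)$.

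We show that, on any small box, every solution $Z$ is a combination of the five exact ones. The second equation gives $Z=(\nabla_y-p)\Phi$ for a scalar function $\Phi$. Differentiating that equation in $s$, and using the first equation and \eqref{eq:Delta}, gives $\Delta_s(\nabla_y)\Phi=0$. Hence $\Delta_s(\nabla_y)Z=0$.

Now $M(s,\nabla_y)$ commutes with scalar polynomials in $\nabla_y$. Repeated differentiation in $s$ therefore gives $(\partial_s^j\Delta_s)(\nabla_y)Z=0$ for all $j$. Thus $\Pc$, and with it the ideal of $K$, annihilates $Z$. It follows that $Z=\sum_{z\in K}e^{z\cdot y}v_z(s)$. Each term solves \eqref{eq:system}, and so it is a multiple of $Z_{z,0}$.

\smallskip
\noindent\textbf{Step 4.} \emph{The flux.} The principal part of \eqref{eq:system} consists of three independent linear conditions on $dZ$. Let $\Sigma$ be their three-dimensional solution space. Let $M^1$ be the part of $M$ that is linear in $z$. The cubic part of $\Delta_s$ is $M^1(s,z)z\wedge z$. It vanishes in three distinct real directions $\nu_i(s)$, analytic in $s$, with
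\[
\nu_1(0)=(1,0),\qquad\nu_2(0)=(0,1),\qquad\nu_3(0)=(-1,1).
\]
Thus $M^1(s,\nu_i)\nu_i=\sigma_i\nu_i$ for scalars $\sigma_i(s)$. Put $l_i=\sigma_i\,ds+\nu_i\cdot dy$. The tensors $l_i\otimes\nu_i$ lie in $\Sigma$. They form a basis of it, since the $\nu_i\otimes\nu_i$ are independent.

The forms $l_i$ are independent as well. Otherwise $\sigma_i=\phi(\nu_i)$ for a linear form $\phi$. The quadratic map $M^1(s,z)z-\phi(z)z$ would then vanish on three lines, hence identically, and $\Delta_s$ would have no cubic part.

The values and first $y$-derivatives of $Z_{z,0}$ at the origin are the entries of $(1,z_1,z_2)\otimes(z-P)$. As functions of $z$, these entries span the polynomials of degree at most two that vanish at $P$. By Step 1, the five exact solutions have independent $1$-jets at the origin. They therefore realize all $1$-jets that satisfy \eqref{eq:system} there.

Choose exact solutions $Z^0,Z^1$ with values $(1,0)$ and $(2,-1)$ at the origin, and substitute $Z=\eta Z^0+qZ^1$. Such a choice of two distinguished solutions is familiar from reciprocal transformations \cite{AF96}. The system becomes
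\[
d\eta\otimes Z^0+dq\otimes Z^1\in\Sigma .
\]
Write $\nu_i=n_i(Z^0+\lambda_iZ^1)$. At the origin $(n_1,n_2,n_3)=(1,2,1)$, and the $\lambda_i$ are distinct. If $r_i$ is the frame dual to $l_i$, the system is equivalent to
\begin{equation}\label{eq:pair}
r_iq=\lambda_i\,r_i\eta,\qquad i=1,2,3 .
\end{equation}

For $a=1,2,3$, let $(u_a,F_a)$ be the pair $(\eta,q)$ of the exact solution with $Z=0$ and $dZ=l_a\otimes\nu_a$ at the origin. There $du_a=n_al_a$, so $u$ is a system of coordinates. By \eqref{eq:pair}, $F(u)$ is an analytic, strictly hyperbolic flux with eigenvectors $r_i$ and eigenvalues $\lambda_i$. Moreover, \eqref{eq:pair} is exactly the equation $Dq=D\eta\,DF$. By Step 3, its local solutions are spanned by $(1,0)$, $(0,1)$ and the $(u_a,F_a)$. Hence every local entropy of $F$ is affine, and none is convex.

\smallskip
\noindent\textbf{Step 5.} \emph{The test of order four.} Let $(\eta_{s_0},q_{s_0})$ be the pair that corresponds to
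\[
\hat Z_{s_0}=c_{z^*}Z_{z(s_0),s_0}+\sum_{z\in K}c_zZ_{z,0}.
\]
By Step 3, $Dq_{s_0}-D\eta_{s_0}DF=O(|s-s_0|^5)$. Taking the exterior derivative, we find that the antisymmetric part of $D^2\eta_{s_0}DF$ is $O(|s-s_0|^4)$. It remains to show that $D^2\eta_{s_0}$ is positive definite near the origin. By continuity, it suffices to do so at the origin for $s_0=0$.

For every multi-index $\alpha$ we have $\partial_y^\alpha\hat Z_0(0)=\sum_zc_zz^\alpha(z-P)$, where the sum runs over all seven points. By \eqref{eq:quadrature}, this vanishes for $|\alpha|\le1$. The first equation in \eqref{eq:system} then shows that the whole $1$-jet of $\hat Z_0$ vanishes at the origin. For $|\alpha|=2$, \eqref{eq:quadrature} gives
\[
\partial_y^\alpha\hat Z_0(0)=480\,\nu_1^\alpha\,\nu_1+80\,\nu_2^\alpha\,\nu_2+288\,\nu_3^\alpha\,\nu_3 .
\]
Since $d\eta_0(0)=0$, the Hessian of $\eta_0$ at the origin does not depend on the coordinates. It is the $Z^0$-component of the Hessian of $\hat Z_0$. It also symmetrizes $DF$, so it has the form $\sum_i b_i\,l_i\otimes l_i$. Restricting to the $y$-plane, we find
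\[
(b_1,b_2,b_3)=(480n_1,\,80n_2,\,288n_3)=(480,160,288).
\]
These numbers are positive, which completes the proof.
\end{proof}

\medskip
\textbf{Example 3} ({\it Exceptional points}) Let $\varphi(t)=e^{-1/t^2}$ with $\varphi(0)=0$, and write $v=(u_1,u_2)$. For $a\in\{1,2\}$, put
\[
B_a(t)=\begin{pmatrix}1&a\varphi(t)\\ \varphi(t)&2\end{pmatrix},\qquad G_a=\begin{pmatrix}1&0\\0&a\end{pmatrix},\qquad F^a(u)=(B_a(u_3)v,\,0).
\]
Near $0$, the flux $F^a$ is strictly hyperbolic. It has the convex entropy $\eta^a=\frac12v\cdot G_aB_av+\frac12u_3^2$, with $q^a=\frac12B_av\cdot G_aB_av$. The smooth flux $F$ equal to $F^1$ for $u_3\ge0$ and to $F^2$ for $u_3\le0$ therefore passes the tests of all orders at every point near $0$.

At $(0,0,t)$ with small $t\ne0$, we have $\Gamma^3_{12}=0$ and $\Gamma^1_{23}\Gamma^2_{13}\ne0$. So the equation $\gamma_{123}(b)=0$ fixes the ratio $b_1:b_2$. For any entropy $\eta$ of $F$, the block $D_v^2\eta(0,0,t)$ is thus proportional to $G_aB_a(t)$, where $a=1$ for $t>0$ and $a=2$ for $t<0$. The two limits as $t\to0$ are $\mathrm{diag}(1,2)$ and $\mathrm{diag}(1,4)$. Hence $F$ has no convex entropy near $0$. The exceptional set in Theorems \ref{thm:main} and \ref{thm:flux} is therefore needed even when the test holds everywhere.

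\section{Conclusion and Outlook}\label{sec:outlook}

We have obtained a criterion for generalized potential games that involves only the loss functions. It concerns dissipation potentials independent of the state, and it holds locally on a dense open set whenever the Hessian has distinct nonzero eigenvalues. Exact potentials are recognized by one derivative of the simultaneous gradient. Generalized potentials need exactly five, for any number of players from three on. The same number governs the local existence of convex entropies for strictly hyperbolic systems.

\medskip
Several questions remain open. For repeated eigenvalues, the entries $\beta_i$ become symmetric matrices, and one may ask for a bound that depends only on the largest multiplicity. For $d=5$, system \eqref{eq:syzygy} has too few independent equations for nondegeneracy, and we do not know whether some form of Theorem \ref{thm:generic} holds. Finally, when $\xi$ is not injective, a global dissipation potential must serve all branches of $\xi^{-1}$ at once. This leads to conditions that no local test can detect.

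\appendix
\section{Linear systems of Darboux type}\label{app}

The following lemma is a linear case of a theorem of Darboux \cite{Dar10}; see also \cite{BJK19}. We include a proof that gives smooth solutions.

\begin{lemma}\label{lem:darboux}
Let $B$ be a finite set, and let $M_i\subset\{1,\dots,d\}$ for $i\in B$. Consider system \eqref{eq:darboux} with smooth coefficients near $0\in\R^d$. Suppose that, for every $i\in B$ and all distinct $m,m'\in M_i$,
\begin{enumerate}[(a)]
\item $A^j_{im}=0$ whenever $m'\notin M_j$;
\item the expressions for $\partial_{m'}\partial_mb_i$ and $\partial_m\partial_{m'}b_i$, obtained by differentiating the system and substituting it again, coincide as linear forms in $b$.
\end{enumerate}
Then for every $b^0\in\R^B$ there is a smooth solution near $0$ with $b(0)=b^0$.
\end{lemma}

\begin{proof}
Let $\phi_i^t(x)$ be obtained from $x$ by multiplying the coordinates $x_m$, $m\in M_i$, by $t$. On the cube $[-\varepsilon,\varepsilon]^d$ define
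\[
(\mathcal Ab)_i(x)=\sum_{m\in M_i}\sum_{j\in B}x_m\int_0^1(A^j_{im}b_j)(\phi^t_i(x))\,dt .
\]
Let $|b|_p$ be the largest supremum norm of a derivative of $b$ of order $p$. Then
\[
|\mathcal Ab|_p\le C\varepsilon|b|_p+C_p\sum_{p'<p}|b|_{p'},
\]
with $C$ independent of $p$. If $C\varepsilon<\frac12$, then $\mathcal A$ is a contraction for a suitably weighted $C^p$ norm, for each $p$. So the equation $b=b^0+\mathcal Ab$ has a smooth solution.

Consider the one-form $\epsilon_i=\sum_{m\in M_i}\big(\partial_mb_i-\sum_jA^j_{im}b_j\big)\,dx_m$ in the variables $x_m$, $m\in M_i$, with the other variables as parameters. The integral equation says that $\epsilon_i$ vanishes on the radial vector field. By (a) and (b), the coefficients of $d\epsilon_i$ are combinations, with bounded factors, of the coefficients of the $\epsilon_j$. The homotopy formula of the Poincar\'e lemma now gives
\[
\max_i\sup|\epsilon_i|\le C'\varepsilon\max_i\sup|\epsilon_i| .
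\]
For small $\varepsilon$, all $\epsilon_i$ therefore vanish.
\end{proof}

\end{document}
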